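# Knowledge Transfer for Differentially Private Sparse Learning: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the teacher–student method of Wang and Gu for estimating a sparse parameter under differential privacy. Their main result cannot be proved as stated. In one example their algorithm is not private, and in another their error bound fails for every choice of absolute constants. We give a short proof of a corrected result. For the original algorithm, we obtain linear convergence and the claimed error bounds, with constants that depend on the ratio of working sparsity to true sparsity and on the largest true coefficient. A variant with a soft-thresholded teacher satisfies the same bounds and is private under a uniform coordinatewise gradient bound. One elementary thresholding inequality handles the teacher, the student and the variant.

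## 1 Introduction

A sparse model fitted to sensitive records can disclose them through its coefficients or through its choice of variables. Differential privacy (DP; Dwork et al., 2006) limits both kinds of disclosure. Given records $S=\{(x_i,y_i)\}_{i=1}^n$, we wish to estimate a vector $\theta^*\in\mathbb R^d$ with $s^*$ nonzero entries through the problem

$$
\min_{\|\theta\|_0\le s}\ \bar L_S(\theta):=L_S(\theta)+\frac\lambda2\|\theta\|_2^2,
\qquad L_S(\theta)=\frac1n\sum_{i=1}^n\ell(\theta;x_i,y_i).
\tag{1.1}
$$

Early private methods select a support before fitting (Kifer et al., 2012; Thakurta and Smith, 2013), privatize Frank–Wolfe steps (Talwar et al., 2015), or perturb gradients inside hard thresholding (Wang and Gu, 2019).

Wang and Gu (2020), hereafter WG, fit a non-private teacher, let it label $m$ auxiliary points with Gaussian noise, and fit a student to those labels. Their auxiliary points are $\tilde\alpha$-sub-Gaussian, with covariance of norm at most $\tilde\beta$. They assume that each per-record gradient at the minimizer of (1.1) has $\ell_\infty$-norm at most $\gamma$. Put

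$$
\Lambda=\log(2.5/\delta),\qquad \sigma(u)^2=\frac{8m\tilde\beta s\gamma^2\Lambda}{n^2\epsilon^2u^2}.
$$

Their main result has two parts.

**(P)** (WG, Theorem 4.3.) With label noise $\sigma(\lambda)$ and $m\ge C_1\tilde\alpha s\log d$, the student $\theta^{\mathrm p}$ is $(\epsilon,\delta)$-DP.

**(U)** (WG, Theorem 4.5.) Suppose also that $\bar L_S$ is $\bar\beta$-smooth and that $\|\nabla L_S(\theta^*)\|_\infty\le\varepsilon_n$ with probability at least $1-\zeta$. Take $m=n$, $s\ge C_2(\bar\beta/\lambda)^2s^*$, step sizes $C_3\lambda/\bar\beta^2$ and $C_4/\tilde\beta$, and $\lambda^2=C_5\gamma\sqrt{s^*\log d\log(1/\delta)}/(n\epsilon)$. Then convergence is linear, and after enough iterations, with probability at least $1-\zeta-C_6/d$,

$$
\|\theta^{\mathrm p}-\theta^*\|_2^2\le C_7\frac{s^*\varepsilon_n^2}{\bar\beta^2}
+C_8\Big(\frac1{\bar\beta^2}+\frac{\tilde\alpha^2}{\tilde\beta}\Big)
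\frac{\gamma\sqrt{s^{*3}\log d\log(1/\delta)}}{n\epsilon}.
\tag{1.2}
$$

**We do not prove these statements at their full strength, because (P) is false and (U) is false with absolute constants.** Our contributions are the following.

- We refute both statements by explicit examples.
- We prove a corrected (U) for the unchanged algorithm. The constants depend on $s/s^*$ and $\|\theta^*\|_\infty$, and the auxiliary covariance must be nondegenerate. WG's argument tacitly treats those two quantities as constants and also uses nondegeneracy.
- We prove privacy and the same error bounds for a three-line variant. Its privacy requires the gradient bound at every possible iterate, which is stronger than WG's hypothesis.

The proofs use no lemma from WG and no earlier result on thresholding. They import only the contraction of a gradient step, composition of Gaussian mechanisms, and textbook concentration and covering bounds.

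| Claim in WG | Original algorithm | Variant |
|---|---|---|
| Privacy | False (Proposition 5.1) | Theorem 4.4 |
| (1.2), absolute constants | False (Proposition 5.2) | False for every estimator |
| (1.2), corrected constants | Corollary 4.7(i) | Corollary 4.7(i) |
| Rate $(n\epsilon)^{-2}$ under sparse eigenvalue bounds | Corollary 4.7(ii) | Corollary 4.7(ii) |

**Notation.** Throughout, $1\le s^*<s<d$ and $I^*=\operatorname{supp}(\theta^*)$. For an index set $J$, $w_J$ is the restriction of $w$ to $J$, and $\mathbf 1_J$ is the indicator vector. We use the norm

$$
\|w\|_{[s]}:=\max_{|J|\le s}\|w_{J\cup I^*}\|_2\ \le\ \min\big\{\|w\|_2,\ \sqrt{2s}\,\|w\|_\infty\big\}.
\tag{1.3}
$$

### 1.1 Additional Related Work

The closest private method to our variant is the noisy hard thresholding of Cai, Wang and Zhang (2020, 2021). For generalized linear models, its privacy cost in squared error is $\tilde O((s^*\log d)^2\log(1/\delta)/(n\epsilon)^2)$. Each iteration selects $s$ coordinates privately, one at a time, so the proof needs privacy and accuracy analyses of that subroutine. Our variant has no such subroutine. Gu and Cai (2026) study private support recovery and point to revised, $\delta$-dependent lower bounds for estimation. We make no optimality claim.

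The survey of Khanna et al. (2024) lists WG's algorithm as private, and we know of no earlier correction. Our privacy counterexample is an instance of the conflict between sparsity and stability described by Xu et al. (2012).

Most of our ingredients have precedents. Taking $s/s^*$ of the order of the squared condition number follows Jain et al. (2014). For hard thresholding, inequality (A.1) below is a slightly weaker form of bounds by Li et al. (2016), on which WG rely, and by Shen and Li (2018). The latter also compare discarded entries with retained entries outside the true support. Giving up the best constant reduces the proof to that comparison and a triangle inequality.

Hard and soft thresholding at an order statistic are studied by Maleki (2009), Y. Wang et al. (2014), and Liu and Barber (2018). Subtracting the $(s+1)$-st largest count before adding Gaussian noise is used for histograms by Lebeda and Retschmeier (2025); see also Durfee and Rogers (2019). Decreasing noise schedules appear in Lee and Kifer (2018) and Hong et al. (2022).

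## 2 Preliminaries

**Definition 2.1.** A differentiable function $f$ is $\mu$-strongly convex and $\beta$-smooth if, for all $u,v$,

$$
\tfrac\mu2\|u-v\|_2^2\le f(u)-f(v)-\langle\nabla f(v),u-v\rangle\le\tfrac\beta2\|u-v\|_2^2 .
$$

For $0<\mu\le\beta$, we call $f$ *$(\mu,\beta)$-regular* if this holds on every coordinate subspace of dimension at most $3s$.

**Definition 2.2.** A random vector $x$ is $\tilde\alpha$-sub-Gaussian if $(\mathbb E|\langle u,x\rangle|^p)^{1/p}\le\tilde\alpha\sqrt p$ for every unit vector $u$ and every $p\ge1$.

**Definition 2.3.** Two datasets are adjacent if one arises from the other by replacing a record. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal M(S)\in O]\le e^\epsilon\,\mathbb P[\mathcal M(S')\in O]+\delta$ for all adjacent $S,S'$ and all events $O$. The sensitivity of a map $q$ is the supremum of $\|q(S)-q(S')\|_2$ over adjacent pairs.

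We use two standard facts.

**Lemma 2.4.** If $f$ is $\mu$-strongly convex and $\beta$-smooth on a Euclidean space and $0<\eta\le1/\beta$, then $\theta\mapsto\theta-\eta\nabla f(\theta)$ is $(1-\eta\mu)$-Lipschitz.

Indeed, this map is the gradient of $\frac12\|\theta\|_2^2-\eta f(\theta)$, which is convex and $(1-\eta\mu)$-smooth. A convex $L$-smooth function has an $L$-Lipschitz gradient (Nesterov, 2004, Theorem 2.1.5).

**Lemma 2.5** (Bun and Steinke, 2016). Let $z_t=q_t(S,z_1,\dots,z_{t-1})+\sigma_tg_t$ for $t\le T$, where the $g_t$ are independent standard Gaussian vectors. Suppose each $q_t$ has sensitivity at most $\Delta$ for all fixed $z_1,\dots,z_{t-1}$. If $\sum_t\Delta^2/(2\sigma_t^2)\le\omega$, then every function of $(z_1,\dots,z_T)$ is $(\omega+2\sqrt{\omega\log(1/\delta)},\delta)$-DP for all $\delta\in(0,1)$.

## 3 The Algorithms

Let $\tau(v)$ be the $(s+1)$-st largest of $|v_1|,\dots,|v_d|$. Hard thresholding $\mathcal H_s$ keeps $s$ entries of largest magnitude, with ties broken by a fixed rule, and sets the others to zero. Soft thresholding is defined by

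$$
[\mathcal S_s(v)]_j=\operatorname{sign}(v_j)\,\big(|v_j|-\tau(v)\big)_+ .
$$

Both operators return $s$-sparse vectors. Write $\mathrm{IGHT}(F,\eta,T)$ for the result of $T$ steps $\theta\leftarrow\mathcal H_s(\theta-\eta\nabla F(\theta))$ from a fixed $s$-sparse point $\theta_0$.

**Algorithm 1** (WG).

1. Compute the teacher $\hat\theta=\mathrm{IGHT}(\bar L_S,\eta_1,T_1)$.
2. For $i\le m$, independently draw $\tilde x_i\sim\tilde{\mathcal D}$ and $\xi_i\sim N(0,\sigma^2)$. Set $\tilde y_i=\langle\hat\theta,\tilde x_i\rangle+\xi_i$.
3. Output $\theta^{\mathrm p}=\mathrm{IGHT}(\tilde L,\eta_2,T_2)$, where $\tilde L(\theta)=\frac1{2m}\sum_i(\tilde y_i-\langle\theta,\tilde x_i\rangle)^2$.

Privacy fails because $\mathcal H_s$ jumps at ties, so one record can move the teacher by a constant distance. In the variant, the teacher takes a single step and uses the continuous operator $\mathcal S_s$. It then labels the coordinate vectors, for which the student's sparse least-squares fit is just $\mathcal H_s$.

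**Algorithm 2** (variant). The public parameters are $s,\mu,\beta,\gamma,\epsilon,\delta,T$ and a radius $R\in(0,\infty]$. Let $\Pi_R$ be the projection onto the Euclidean ball of radius $R$, and set

$$
\kappa=\frac\beta\mu,\qquad \rho=1-\frac1{2\kappa},\qquad
\bar\sigma=\frac{16\gamma\sqrt{\kappa s\Lambda}}{\beta n\epsilon},\qquad
\sigma_t=\bar\sigma\rho^{-(T-t)/2}.
$$

Starting from $\theta_0=0$, perform the following steps for $t=1,\dots,T$, and output $\theta^{\mathrm p}=\theta_T$.

1. Teacher: $\hat\theta_t=\mathcal S_s\big(\theta_{t-1}-\beta^{-1}\nabla\bar L_S(\theta_{t-1})\big)$.
2. Labels: $z_t=\hat\theta_t+\sigma_tg_t$, with a fresh $g_t\sim N(0,I_d)$.
3. Student: $\theta_t=\Pi_R(\mathcal H_s(z_t))$.

## 4 Main Results

The first two conditions concern accuracy, and the third concerns privacy.

**Condition 4.1.** With probability at least $1-\zeta$, the function $\bar L_S$ is $(\mu,\beta)$-regular and $\|\nabla L_S(\theta^*)\|_\infty\le\varepsilon_n$.

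For a convex loss, the setting of (U) is the case $(\mu,\beta)=(\lambda,\bar\beta)$. Sparse eigenvalue bounds at level $3s$ give regularity even when $\lambda=0$.

**Condition 4.2.** The distribution $\tilde{\mathcal D}$ is $\tilde\alpha$-sub-Gaussian, and $\tilde\Sigma=\mathbb E\,\tilde x\tilde x^\top$ has its eigenvalues in $[\tilde\mu,\tilde\beta]$, with $\tilde\mu>0$. Moreover, $m\ge C_0(\tilde\alpha^2/\tilde\mu)^2s\log d$ for a sufficiently large absolute constant $C_0$. We write $\tilde\kappa=\tilde\beta/\tilde\mu$.

Some lower bound on $\tilde\Sigma$ is needed, since the student never moves if $\tilde x=0$.

**Condition 4.3.** For every possible record $(x,y)$ and every $s$-sparse $\theta$ with $\|\theta\|_2\le R$, we have $\|\nabla\ell(\theta;x,y)\|_\infty\le\gamma$.

### 4.1 Results for Generic Models

**Theorem 4.4** (privacy). Under Condition 4.3, Algorithm 2 is $(\epsilon,\delta)$-DP for every $T$, every $\delta\in(0,1)$ and every $0<\epsilon\le2\Lambda$.

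**Theorem 4.5** (utility). Assume Condition 4.1, and put $b=\varepsilon_n+\lambda\|\theta^*\|_\infty$.

(a) Assume Condition 4.2. Take $0<\eta_1\le1/\beta$ and $0<\eta_2\le1/(2\tilde\beta)$. Let $h=\min\{\eta_1\mu,\eta_2\tilde\mu/2\}$, and suppose $s\ge17s^*/h^2$. For any $\sigma\ge0$, with probability at least $1-\zeta-3/d$, Algorithm 1 satisfies

$$
\|\theta^{\mathrm p}-\theta^*\|_2\le
\Big[12\tilde\kappa\big(1-\tfrac h2\big)^{T_1}+\big(1-\tfrac h2\big)^{T_2}\Big]\|\theta_0-\theta^*\|_2
+51\tilde\kappa\frac{\sqrt s\,b}{\mu}
+24\tilde\kappa\sigma\sqrt{\frac{s\log d}{\tilde\beta m}} .
$$

(b) Suppose $s\ge17\kappa^2s^*$ and $\|\theta^*\|_2\le R$. With probability at least $1-\zeta-2/d$, Algorithm 2 satisfies

$$
\|\theta^{\mathrm p}-\theta^*\|_2\le\rho^T\|\theta^*\|_2+6\frac{\sqrt s\,b}{\mu}
+384\sqrt\kappa\,\frac{\gamma s\sqrt{\Lambda\log d}}{\mu n\epsilon}.
$$

**Remark 4.6.** Theorem 4.4 covers all $\epsilon\le1$ and needs neither convexity nor a statistical model. In both utility bounds the first term decays geometrically, and the others do not depend on the number of iterations. Part (a) does not require $m=n$. Its condition on the teacher reads $s\ge17\kappa^2s^*$ for $\eta_1=1/\beta$, and $s\ge17\kappa^4s^*$ for WG's smaller step $\eta_1=\mu/\beta^2$.

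**Corollary 4.7.** Let $\delta\le1/2$ and $\gamma>0$, and run either algorithm for sufficiently many iterations under the corresponding hypotheses of Theorem 4.5. The following bounds hold with probability at least $1-\zeta-3/d$, where $C$ depends only on $s/s^*$.

(i) Suppose $\lambda^2=\gamma\sqrt{s^*\log d\log(1/\delta)}/(n\epsilon)$ and $\mu\ge\lambda$. In Algorithm 1, take $\sigma=\sigma(\lambda)$. Then

$$
\|\theta^{\mathrm p}-\theta^*\|_2^2\le C\frac{s^*\varepsilon_n^2}{\beta^2}
+C\Big(\frac{\|\theta^*\|_\infty^2}{\beta^2}+1\Big)\frac{\gamma\sqrt{s^{*3}\log d\log(1/\delta)}}{n\epsilon}.
$$

(ii) Suppose $\lambda=0$. In Algorithm 1, take $\sigma=\sigma(\mu)$. Then

$$
\|\theta^{\mathrm p}-\theta^*\|_2^2\le C\frac{s^*\varepsilon_n^2}{\beta^2}
+C\frac{\gamma^2s^{*2}\log d\log(1/\delta)}{\mu^2n^2\epsilon^2}.
$$

**Remark 4.8.** When $\tilde\beta=\|\tilde\Sigma\|_2$, we have $\tilde\alpha^2/\tilde\beta\ge1/2$. Thus (i) gives (1.2), and (ii) gives the error bound of WG's Corollary 4.7, both with corrected constants. The correction matters because $s/s^*\ge17\kappa^2$. If the ridge term is the only source of curvature and $\lambda\to0$, then $C$ grows and (i) does not give consistency. Proposition 5.2 shows that this is unavoidable.

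### 4.2 Results for Specific Models

**Corollary 4.9** (sparse linear regression). Let $\ell=\frac12(\langle x,\theta\rangle-y)^2$ on records with $\|x\|_\infty\le K$ and $|y|\le B$. Let $R<\infty$, $\delta\le1/2$ and $0<\epsilon\le2\Lambda$. Then Algorithm 2 with $\lambda=0$, $s=\lceil17\kappa^2s^*\rceil$ and $\gamma=K(KR\sqrt s+B)$ is $(\epsilon,\delta)$-DP.

Suppose further that the design $X$ is fixed, with $\mu\le\|Xv\|_2^2/n\le\beta$ for all $3s$-sparse unit vectors $v$, and that $\|\theta^*\|_2\le R$. Let the errors $y_i-\langle x_i,\theta^*\rangle$ be independent, centered and bounded in magnitude by $\nu$. For large $T$, with probability at least $1-4/d$,

$$
\|\theta^{\mathrm p}-\theta^*\|_2^2\le C_\kappa\frac{K^2}{\mu^2}
\Big[\frac{\nu^2s^*\log d}{n}+(K^2R^2s^*+B^2)\frac{s^{*2}\log d\log(1/\delta)}{n^2\epsilon^2}\Big],
$$

where $C_\kappa$ depends only on $\kappa$.

**Remark 4.10.** The privacy term has the order $s^{*3}\log d\log(1/\delta)/(n\epsilon)^2$ announced by WG for this model. For logistic regression with $\|x\|_\infty\le K$, Theorem 4.4 applies with $\gamma=K$ and $R=\infty$. The logistic loss has no global lower curvature bound, and we do not claim WG's rates for it.

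## 5 Counterexamples

**Proposition 5.1.** Statement (P) is false for every $d>s$, $\epsilon>0$ and $\delta\in(0,1)$. So is its analogue with $\lambda=0$ and noise $\sigma(\mu)$ in WG's Corollary 4.7. Both fail for the loss $\frac12\|\theta-x\|_2^2$ on records $x\in[0,1]^d$.

**Proposition 5.2.** No positive absolute constants $C_1,\dots,C_8$ make (U) true. This holds even for noiseless linear regression with $s^*=\|\theta^*\|_\infty=1$, and even if Algorithm 1 is replaced by another estimator.

## 6 Conclusions and Future Work

With corrected constants, the accuracy of knowledge transfer follows from two applications of one contraction lemma. The original teacher is too unstable for the prescribed noise. A soft-thresholded teacher, consulted once per iteration, gives privacy at the same rates. We leave open whether an efficient method can achieve this with a single transfer, or with a gradient bound only at the minimizer.

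## Appendix A. Proofs of the Main Results

### A.1 Proof of Theorem 4.4

Order statistics are 1-Lipschitz in $\ell_\infty$, so $|\tau(v)-\tau(v')|\le\|v-v'\|_\infty$. The function $\operatorname{sign}(x)(|x|-\tau)_+$ is 1-Lipschitz in each of $x$ and $\tau$. Since $\mathcal S_s(v)-\mathcal S_s(v')$ has at most $2s$ nonzero entries,

$$
\|\mathcal S_s(v)-\mathcal S_s(v')\|_2\le2\sqrt{2s}\,\|v-v'\|_\infty .
$$

Fix $z_1,\dots,z_{t-1}$. This fixes $\theta_{t-1}$, which is $s$-sparse and has norm at most $R$. Replacing one record changes the argument of $\mathcal S_s$ by at most $2\gamma/(\beta n)$ in $\ell_\infty$. Hence $\hat\theta_t$ has sensitivity at most $\Delta=4\sqrt{2s}\,\gamma/(\beta n)$, and

$$
\sum_{t=1}^T\frac{\Delta^2}{2\sigma_t^2}\le\frac{\Delta^2}{2\bar\sigma^2(1-\rho)}=\frac{\epsilon^2}{8\Lambda}=:\omega .
$$

As $\epsilon\le2\Lambda$, we have $\omega+2\sqrt{\omega\log(1/\delta)}\le\epsilon/4+\epsilon/\sqrt2<\epsilon$. Lemma 2.5 completes the proof. ∎

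### A.2 Proof of Theorem 4.5

**Lemma A.1.** Let $F$ be $(\mu,\beta)$-regular, $0<\eta\le1/\beta$, $h=\eta\mu$ and $s\ge17s^*/h^2$. For $\mathcal T\in\{\mathcal H_s,\mathcal S_s\}$, every $v$, and every $s$-sparse $\theta$,

$$
\|\mathcal T(v)-\theta^*\|_2\le(1+h/4)\,\|v-\theta^*\|_{[s]},
\tag{A.1}
$$

$$
\|\theta-\eta\nabla F(\theta)-\theta^*\|_{[s]}\le(1-h)\|\theta-\theta^*\|_2+\eta\|\nabla F(\theta^*)\|_{[s]} .
\tag{A.2}
$$

Consequently,

$$
\|\mathrm{IGHT}(F,\eta,T)-\theta^*\|_2\le(1-h/2)^T\|\theta_0-\theta^*\|_2+\frac3\mu\|\nabla F(\theta^*)\|_{[s]} .
\tag{A.3}
$$

*Proof.* Let $J$ index the $s$ entries kept by $\mathcal H_s$, and let $\tau=\tau(v)$. Either operator gives zero outside $J$, increases no magnitude, and moves each entry by at most $\tau$. Therefore

$$
|[\mathcal T(v)]_j-\theta^*_j|\le|v_j-\theta_j^*|+\tau\mathbf 1\{j\in I^*\},
$$

and the left side vanishes outside $J\cup I^*$. It follows that

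$$
\|\mathcal T(v)-\theta^*\|_2\le\|v-\theta^*\|_{[s]}+\sqrt{s^*}\,\tau .
$$

The set $J\setminus I^*$ has at least $s-s^*\ge16s^*/h^2$ elements, because $h\le1$. On this set $|v_j-\theta_j^*|=|v_j|\ge\tau$. Thus $\sqrt{s^*}\,\tau\le(h/4)\|v-\theta^*\|_{[s]}$, which proves (A.1).

For (A.2), take any $J$ with $|J|\le s$, and apply Lemma 2.4 on the coordinates $J\cup I^*\cup\operatorname{supp}(\theta)$. Maximizing over $J$ gives

$$
\big\|\theta-\eta\nabla F(\theta)-\big(\theta^*-\eta\nabla F(\theta^*)\big)\big\|_{[s]}\le(1-h)\|\theta-\theta^*\|_2,
$$

and (A.2) follows by the triangle inequality.

Together, (A.1) and (A.2) show that the IGHT errors $r_t=\|\theta_t-\theta^*\|_2$ satisfy $r_t\le(1-h/2)r_{t-1}+\frac54\eta\|\nabla F(\theta^*)\|_{[s]}$. Summing the geometric series gives (A.3). ∎

For the auxiliary sample, put $\hat\Sigma=\frac1m\sum_i\tilde x_i\tilde x_i^\top$ and $w=\frac1m\sum_i\xi_i\tilde x_i$, so that

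$$
\nabla\tilde L(\theta)=\hat\Sigma(\theta-\hat\theta)-w .
\tag{A.4}
$$

The next estimate is standard, and Appendix C includes its proof.

**Lemma A.2.** Under Condition 4.2, with probability at least $1-3/d$, every principal submatrix of $\hat\Sigma$ of order at most $3s$ has its eigenvalues in $[\tilde\mu/2,2\tilde\beta]$, and $\|w\|_\infty\le\sigma\sqrt{8\tilde\beta\log d/m}$.

*Proof of Theorem 4.5.* Work on the event in Condition 4.1. By (1.3), $\|\nabla\bar L_S(\theta^*)\|_{[s]}\le\sqrt{2s}\,b$.

(a) Applying (A.3) to the teacher gives

$$
\|\hat\theta-\theta^*\|_2\le(1-h/2)^{T_1}\|\theta_0-\theta^*\|_2+3\sqrt{2s}\,b/\mu .
$$

We also compare the student directly with $\theta^*$. On the event of Lemma A.2, $\tilde L$ is $(\tilde\mu/2,2\tilde\beta)$-regular, so (A.3) gives

$$
\|\theta^{\mathrm p}-\theta^*\|_2\le(1-h/2)^{T_2}\|\theta_0-\theta^*\|_2+\frac6{\tilde\mu}\|\nabla\tilde L(\theta^*)\|_{[s]} .
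$$

Finally, use (A.4) and the eigenvalue bound on the sets $J\cup I^*\cup\operatorname{supp}(\hat\theta)$ to obtain

$$
\|\nabla\tilde L(\theta^*)\|_{[s]}\le2\tilde\beta\|\hat\theta-\theta^*\|_2+4\sigma\sqrt{\tilde\beta s\log d/m}.
$$

These three inequalities prove (a), since $36\sqrt2<51$.

(b) Put $h=1/\kappa$ and $r_t=\|\theta_t-\theta^*\|_2$. The projection $\Pi_R$ does not increase the distance to $\theta^*$. By (A.1), (A.2) and (1.3),

$$
\begin{aligned}
r_t&\le(1+h/4)\big(\|\hat\theta_t-\theta^*\|_2+\sqrt{2s}\,\sigma_t\|g_t\|_\infty\big),\\
\|\hat\theta_t-\theta^*\|_2&\le(1+h/4)\big((1-h)r_{t-1}+\sqrt{2s}\,b/\beta\big).
\end{aligned}
$$

Since $(1+h/4)^2(1-h)\le1-h/2=\rho$, we get $r_t\le\rho r_{t-1}+3\sqrt s\,b/\beta+2\sqrt s\,\sigma_t\|g_t\|_\infty$. Hence

$$
r_T\le\rho^Tr_0+\frac{6\sqrt s\,b}{\mu}+2\sqrt s\,\bar\sigma\sum_{t=1}^T\rho^{(T-t)/2}\|g_t\|_\infty .
$$

The weights $\rho^{(T-t)/2}$ sum to at most $1/(1-\sqrt\rho)\le4\kappa$. Let $Z$ be the corresponding weighted average of the $\|g_t\|_\infty$. By Jensen's inequality,

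$$
\mathbb E\,e^{Z^2/4}\le\mathbb E\,e^{\|g_1\|_\infty^2/4}\le\sqrt2\,d .
$$

Markov's inequality gives $Z\le3\sqrt{\log d}$ with probability at least $1-2/d$. The last term in the bound on $r_T$ is then at most $24\kappa\bar\sigma\sqrt{s\log d}$. Substituting $\bar\sigma$ proves (b). ∎

### A.3 Proof of Corollary 4.7

The sparsity hypotheses give $\kappa\le\sqrt{s/s^*}$ and, in case (a), $\tilde\kappa\le\sqrt{s/s^*}$. Let $u=\lambda$ in (i) and $u=\mu$ in (ii), so that $u\le\mu$. Once the geometric term is smaller than the noise term, either part of Theorem 4.5 yields

$$
\|\theta^{\mathrm p}-\theta^*\|_2^2\le C\Big[\frac{s^*(\varepsilon_n^2+\lambda^2\|\theta^*\|_\infty^2)}{\beta^2}
+\frac{\gamma^2s^{*2}\log d\log(1/\delta)}{u^2n^2\epsilon^2}\Big].
$$

Here we used $1/\mu=\kappa/\beta$ and $\Lambda\le3\log(1/\delta)$. For $\lambda=0$ this is (ii). In case (i), the last fraction equals $s^*\lambda^2$, and substituting $\lambda^2$ gives the claim. ∎

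## Appendix B. Proofs of Specific Examples

### B.1 Proof of Corollary 4.9

An $s$-sparse vector of norm at most $R$ has $|\langle x,\theta\rangle|\le KR\sqrt s$, so Condition 4.3 holds. Hoeffding's inequality and a union bound over the coordinates give Condition 4.1 with $\varepsilon_n=2\nu K\sqrt{\log d/n}$ and $\zeta=2/d$. Now apply Theorems 4.4 and 4.5(b). ∎

### B.2 Proof of Proposition 5.1

Fix $\lambda\ge0$, $0<\eta_1\le1/(1+\lambda)$ and $0<\eta_2\le1$. Take $\theta_0=0$, $\tilde{\mathcal D}=N(0,I_d)$ and $m=n\to\infty$. The loss has identity Hessian. For any dataset with mean $\bar x$, a minimizer of (1.1) has the form $\mathcal H_s(\bar x)/(1+\lambda)\in[0,1]^d$. Thus WG's hypotheses hold with $\gamma=1$, and either prescribed noise level has $\sigma^2=O(1/n)$.

For an $s$-element set $J\subset\{1,\dots,s+1\}$, let $S_J$ consist of $n-1$ copies of $\mathbf 1_{\{1,\dots,s+1\}}$ and one copy of $\mathbf 1_J$. These datasets are pairwise adjacent. We show that the output reveals $J$.

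*Teacher.* From $a\mathbf 1_J$ with $a\in[0,1]$, a gradient step leads to $(1-\eta_1(1+\lambda))a\mathbf 1_J+\eta_1\bar x$. Its entries on $J$ are equal and lie in $[\eta_1,1]$, while all others lie in $[0,\eta_1)$. So for every $T_1\ge1$ we have $\hat\theta=a\mathbf 1_J$ for some $a\in[\eta_1,1]$.

*Student.* Since $d$ is fixed, the event $\sqrt s\,\|I_d-\hat\Sigma\|_2+\|w\|_\infty<\eta_1/2$ has probability tending to one. Work on this event. Suppose $\theta$ is supported in $J$ with entries in $[0,2a]$, as $\theta_0$ is. By (A.4), a gradient step leads to

$$
(1-\eta_2)\theta+\eta_2(\hat\theta+p),\qquad p=(I_d-\hat\Sigma)(\theta-\hat\theta)+w .
$$

Since $\|\theta-\hat\theta\|_2\le\sqrt s$, we have $\|p\|_\infty<a/2$. The new entries on $J$ lie in $(\eta_2a/2,2a]$, and all others have magnitude below $\eta_2a/2$. By induction, $\operatorname{supp}(\theta^{\mathrm p})=J$ for every $T_2\ge1$.

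The event $\{\operatorname{supp}(\theta^{\mathrm p})=J\}$ therefore has probability tending to $1$ under $S_J$ and to $0$ under $S_{J'}$ for $J'\ne J$, uniformly in $T_1,T_2$. This contradicts $(\epsilon,\delta)$-DP. ∎

The example also locates the error in WG's proof. That proof uses $\langle\nabla\bar L_S(\theta_S^{\min}),\theta_{S'}^{\min}-\theta_S^{\min}\rangle\ge0$ for the minimizers on adjacent datasets. This inequality is valid for convex constraint sets, but the set of sparse vectors is not convex. For $S_J$ and $S_{J'}$, the left side equals $-(1-1/n)/(1+\lambda)$.

### B.3 Proof of Proposition 5.2

Fix the constants. Take $d=m=n$, $\epsilon=n^{-1/2}$, $\delta=1/n$ and $\tilde{\mathcal D}=N(0,I_d)$, with $\tilde\alpha=\tilde\beta=1$. Use the squared loss, and let every record be $(e_1,0)$, where $e_j$ is the $j$-th coordinate vector. These data follow the noiseless linear model for both $\theta^*=e_2$ and $\theta^*=-e_2$. In either case we may take $\varepsilon_n=0$, $\zeta=1/4$, $\gamma=1$ and $\bar\beta=1+\lambda$.

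The prescribed regularization is $\lambda^2=C_5\log n/\sqrt n$. Thus $s=\lceil C_2\bar\beta^2/\lambda^2\rceil=O(\sqrt n/\log n)$ satisfies $n\ge C_1s\log d$ for large $n$, and all hypotheses of (U) hold. The right side of (1.2) is $O(\log n/\sqrt n)$.

For large $n$, the same random output would then lie within distance $1/2$ of $e_2$ with probability above $1/2$, and within distance $1/2$ of $-e_2$ with probability above $1/2$. These events are disjoint, a contradiction. ∎

## Appendix C. Proofs of Additional Lemmas

### C.1 Proof of Lemma A.2

We use two facts from Vershynin (2012). First, for a unit vector $v$ and $0<t\le\tilde\alpha^2$, Bernstein's inequality gives

$$
\mathbb P\big[|v^\top(\hat\Sigma-\tilde\Sigma)v|>t\big]\le2\exp(-cmt^2/\tilde\alpha^4),
$$

with an absolute constant $c>0$ (Lemma 5.14, Corollary 5.17 and Remark 5.18 there). Second, the unit sphere of $\mathbb R^k$ has a subset of at most $9^k$ points on which $\max_v|v^\top Av|\ge\|A\|_2/2$ for every symmetric matrix $A$ (Lemmas 5.2 and 5.4 there).

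Take $t=\tilde\mu/4$, which is allowed because $\tilde\mu\le2\tilde\alpha^2$. Apply a union bound over all supports of size $\min\{3s,d\}$ and their nets, which contain at most $(9d)^{3s}$ vectors in total. For large $C_0$, with probability at least $1-1/d$, every principal submatrix of $\hat\Sigma-\tilde\Sigma$ of order at most $3s$ has norm at most $\tilde\mu/2$. This proves the eigenvalue bounds.

Conditionally on such a design, $w_j$ is a centered Gaussian of variance $\sigma^2\hat\Sigma_{jj}/m\le2\tilde\beta\sigma^2/m$. Hence $|w_j|>\sigma\sqrt{8\tilde\beta\log d/m}$ has probability at most $2/d^2$. A union bound over $j$ finishes the proof. ∎
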